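\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}

\title{Small ball probabilities, atoms and limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ju\v skevi\v cius and Lee showed that uniform distributions on balls maximize small ball probabilities for sums of independent random vectors in $\R^d$ with bounded densities. If the vectors are only $k$-wise independent, the sum can have an atom. We prove that for fixed $d$ and $k\to\infty$ the supremum of its mass, over all densities and all numbers of summands, is $(1+o(1))\Gamma(1+d/2)(4/k)^{d/2}$. The lower bound is given by uniform distributions on balls. For convex bodies their inequality survives with an additive error $O_d(k^{-1/2})$, and this order is optimal in every dimension. On the line we find the largest atom exactly when there are $k+1$ summands. No moments are assumed.
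\end{abstract}

Throughout, $\mu$ is Lebesgue measure on $\R^d$ and $B_r$ is the closed ball of radius $r$ about the origin. We write $M(X)$ for the essential supremum of the density of a random vector $X$, with $M(X)=\infty$ if there is no density. Random vectors $X_1,\ldots,X_n$ are \emph{$k$-wise independent} if every subfamily of at most $k$ of them is independent. We always take $k\geq2$ and put $\Sigma=X_1+\cdots+X_n$. The positive constants $c_d,C_d$ depend only on $d$ and may change from line to line.\\

This note determines how far independence can be relaxed in the sharp small ball inequality for bounded densities.\\

That inequality, due to Ju\v skevi\v cius and Lee \cite{JL}, reads as follows. Let $X_1,\ldots,X_n$ be independent with $M(X_i)\leq K_i$, and let $U_1,\ldots,U_n$ be independent, with $U_i$ uniform on the centered ball of volume $1/K_i$. If $S$ is measurable and $B$ is the centered ball of the same volume, then
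\begin{equation}\label{JL}
\Prob(\Sigma\in S)\leq\Prob(U_1+\cdots+U_n\in B).
\end{equation}
It implies $M(\Sigma)\leq M(U_1+\cdots+U_n)$, which for $d=1$ is Rogozin's theorem \cite{R}. See \cite{MMX} for extensions and further history.

Both statements fail as soon as $k=n-1$. In a well-known example, $X_1,\ldots,X_{n-1}$ are independent and uniform on the cube $Q=[-\frac12,\frac12)^d$, and $X_n$ is the point of $Q$ for which $\Sigma\in\Z^d$. Any $n-1$ of these vectors are independent and uniform on $Q$, yet $\Sigma$ lies in a null set. So nothing can be saved for general $S$, and the first question is how much mass a single point can receive. Let
$$a_d(k)=\sup\Prob(\Sigma=x),$$
where the supremum is over all $n$, all $x\in\R^d$ and all $k$-wise independent $X_1,\ldots,X_n$ that have densities on $\R^d$. We also set
$$\lambda_d(k)=\prod_{l=1}^{\lfloor k/4\rfloor}\frac{2l}{2l+d}.$$

\begin{theorem}\label{atoms}
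For every $\lambda<\lambda_d(k)$ and all sufficiently large $n$ there are $k$-wise independent $X_1,\ldots,X_n$, each uniform on the unit ball of $\R^d$, such that $\Prob(\Sigma=0)\geq\lambda$. Moreover,
$$\lambda_d(k)\leq a_d(k)\leq\Gamma\Big(1+\frac d2\Big)\Big(\frac4k\Big)^{d/2}\bigg(1+C_d\sqrt{\frac{\log k}{k}}\bigg).$$
\end{theorem}

With $j=\lfloor k/4\rfloor$ we have $\lambda_d(k)=\Gamma(1+\frac d2)\Gamma(j+1)/\Gamma(j+1+\frac d2)$. Hence the ratio of the two bounds tends to $1$ when $d$ is fixed and $k\to\infty$. For instance, $a_1(k)\sim\sqrt{\pi/k}$ and $a_2(k)\sim4/k$.

For a ball of positive radius, however small, the loss in \eqref{JL} can be as large as it is on the line. By a convex body we mean a compact convex set with non-empty interior.

\begin{corollary}\label{cor}
Let $S\subset\R^d$ be a convex body, let $K>0$ and let $\lambda<\lambda_1(k)$. For all sufficiently large $n$ there are $k$-wise independent $X_1,\ldots,X_n$ with $M(X_i)\leq K$ such that, taking $K_i=K$,
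$$\Prob(\Sigma\in S)\geq\Prob(U_1+\cdots+U_n\in B)+\lambda.$$
\end{corollary}
\begin{proof}
We may suppose that $0$ is interior to $S$. Fix $\lambda'\in(\lambda,\lambda_1(k))$ and use Theorem~\ref{atoms} to find $k$-wise independent $Y_i$, uniform on $[-1,1]$, whose sum vanishes with probability at least $\lambda'$. Put $X_i=(LY_i,Y_i')$, where the $Y_i'$ are uniform on $[-\delta,\delta]^{d-1}$ and independent of each other and of $(Y_1,\ldots,Y_n)$. Choose $\delta$ so small that $\{0\}\times[-n\delta,n\delta]^{d-1}\subset S$, and then $L$ so large that $M(X_i)\leq K$. Now $\Prob(\Sigma\in S)\geq\lambda'$, while $\Prob(U_1+\cdots+U_n\in B)\to0$.
\end{proof}

The order $k^{-1/2}$ in Corollary~\ref{cor} is the true one.

\begin{theorem}\label{convex}
If $X_1,\ldots,X_n$ are $k$-wise independent with $M(X_i)\leq K_i$, then for every convex body $S\subset\R^d$, with $U_i$ and $B$ as in \eqref{JL},
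$$\Prob(\Sigma\in S)\leq\Prob(U_1+\cdots+U_n\in B)+\frac{C_d}{\sqrt k}.$$
\end{theorem}

Finally, when $n=k+1$ the atom can be compared with balls without any error term.

\begin{theorem}\label{exact}
Let $X_1,\ldots,X_{k+1}$ be $k$-wise independent and have densities on $\R^d$. If $U_1,\ldots,U_k$ are independent and uniform on $B_1$, then for every $x$
$$\Prob(X_1+\cdots+X_{k+1}=x)\leq\Prob(U_1+\cdots+U_k\in B_1).$$
For $d=1$ the bound is attained for every $k$.
\end{theorem}

On the line this bound is $3/4$ for $k=2$, $2/3$ for $k=3$, and asymptotically $\sqrt{6/(\pi k)}$. Thus $k+1$ summands do not suffice to reach $\sqrt{\pi/k}$. We do not claim that Theorem~\ref{exact} is sharp for $d\geq2$.\\

The closest earlier work on $k$-wise independent sums comes from pseudorandomness. Benjamini, Gurel-Gurevich and Peled \cite{BGP} used the classical moment problem to bound the central atom of a sum of $k$-wise independent fair bits by $O(k^{-1/2})$. Diakonikolas et al.\ \cite{DGJSV} showed that $k$-wise independence determines the distribution function of a weighted sum of signs to within $k^{-1/2}$, up to logarithms. Gopalan, O'Donnell, Wu and Zuckerman \cite{GOWZ} treated several halfspaces and more general summands under moment conditions. These results do not give the exponent $d/2$ or the constant in Theorem~\ref{atoms}, where the summands may have no moments at all.

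Our examples combine the cube example with the linear programming duality of \cite{Ba,BGP}. For the upper bounds we follow Gopalan, Kane and Meka \cite[Lemma 4.1]{GKM} in measuring a product of bounded variables by the sum of their variances. They showed that $k$-wise independence nearly determines the mean of the product when this sum is a small multiple of $k$. The sharp constant needs an approximation in mean square, valid up to $(\frac12-o(1))k$, and Lemma~\ref{approx} supplies it by a different argument. We then take sumsets of level sets in the manner of Hal\'asz \cite{H}. Theorem~\ref{exact} combines \eqref{JL} with the antichain method of Erd\H{o}s and Rogozin.

Besides the Brunn--Minkowski inequality, we use three classical results.
\begin{itemize}
\item \emph{John's theorem.} A convex body in $\R^d$ contains an ellipsoid whose dilate by $d$ about its center contains the body. For an origin-symmetric body the center can be taken at $0$.
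\item \emph{Esseen's inequality} \cite{E}. Let $Y_i$ be independent real variables, and let $\tilde Y_i$ be the difference of two independent copies of $Y_i$. Then $\sum Y_i$ lies in a given unit interval with probability at most $C(\sum\E\min(1,\tilde Y_i^2))^{-1/2}$, where $C$ is absolute.
\item \emph{The theorem of de Bruijn, Tengbergen and Kruyswijk} \cite{BTK}. No antichain in $\prod_i\{0,\ldots,N_i-1\}$ is larger than the middle layer, on which the coordinates add up to $\lfloor\frac12\sum_i(N_i-1)\rfloor$.
\end{itemize}

We begin with the examples. The first lemma explains the number $\lambda_d(k)$. Let $G$ be a standard Gaussian vector in $\R^d$.

\begin{lemma}\label{gauss}
Let $0<\lambda<\lambda_d(k)$. There is $\eta=\eta(d,k,\lambda)>0$ such that $\lambda q(w)<\E q(G)$ whenever $|w|\leq\eta$ and $q$ is a non-zero, non-negative polynomial on $\R^d$ of degree at most $k$.
\end{lemma}
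\begin{proof}
Since $\E|q(G)|$ is a norm on the polynomials of degree at most $k$, we have $|q(w)-q(0)|\leq C(d,k)|w|\,\E q(G)$ for $|w|\leq1$. It is therefore enough to prove $\lambda_d(k)q(0)\leq\E q(G)$.

After averaging over the orthogonal group, $q(x)=r(|x|^2/2)$, where $r\geq0$ on $[0,\infty)$ and $\deg r\leq k/2$. We can write $r(t)=r_1^2+r_2^2+t(r_3^2+r_4^2)$ with real polynomials $r_i$ \cite[\S1.21]{Sz}. Leading terms cannot cancel, so $r_1$ and $r_2$ have degree at most $j=\lfloor k/4\rfloor$. The Laguerre polynomials $L_l^{(\alpha)}$ with $\alpha=d/2-1$ are orthogonal for the law of $|G|^2/2$. For this law both the squared norm of $L_l^{(\alpha)}$ and its value at $0$ equal $\binom{l+\alpha}{l}$ \cite[\S5.1]{Sz}. Expanding $r_1,r_2$ in this basis and applying Cauchy--Schwarz gives
$$q(0)=r_1(0)^2+r_2(0)^2\leq\sum_{l=0}^j\binom{l+\alpha}{l}\E q(G)=\binom{j+d/2}{j}\E q(G).$$
The last binomial coefficient is $1/\lambda_d(k)$.
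\end{proof}

Next we place an atom at a prescribed lattice point. A function of $n$ arguments has \emph{degree at most $l$} if it is a finite sum of bounded Borel functions, each depending on at most $l$ of the arguments.

\begin{lemma}\label{lattice}
Let $\lambda,\eta$ be as in Lemma~\ref{gauss}. Let $A\subset\Z^d$ be a finite set containing $0$ and the standard basis $e_1,\ldots,e_d$. Suppose that the uniform law on $A$ has mean $0$ and covariance $\sigma^2$ times the identity. There is $N_0>k$ such that, for every $N\geq N_0$ and every $z\in\Z^d$ with $|z|\leq\eta\sigma\sqrt N$, there are $k$-wise independent $\xi_1,\ldots,\xi_N$, uniform on $A$, with $\Prob(\xi_1+\cdots+\xi_N=z)\geq\lambda$.
\end{lemma}
\begin{proof}
Suppose that the claim fails for points $z_N$ along a sequence $N\to\infty$. We may assume that $z_N/(\sigma\sqrt N)\to w$, where $|w|\leq\eta$. By linear programming duality there is a function $F_N$ on $A^N$ of degree at most $k$, whose uniform average is less than $\lambda$, and which dominates the indicator of $\{a:\sum a_i=z_N\}$. By averaging we may take $F_N$ invariant under permutations of the coordinates.

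Let $N_b(a)$ count the occurrences of the letter $b\in A$ in $a$, and set
$$y(a)=\Big(\frac{N_b(a)-N/|A|}{\sqrt N}\Big)_{b\in A}\in E,\qquad E=\Big\{y\in\R^A:\sum_by_b=0\Big\}.$$
The linear map $Ly=\sigma^{-1}\sum_by_b\,b$ satisfies $Ly(a)=\sum a_i/(\sigma\sqrt N)$. If we symmetrize the indicator that $k$ given coordinates carry given letters, we get a multiple of a product of falling factorials of the $N_b$, of total degree $k$. Hence $F_N(a)=P_N(y(a))$ for a polynomial $P_N$ on $E$ of degree at most $k$.

We need three facts as $N\to\infty$. First, every $y\in E$ is a limit of vectors $y(a)$. Second, if $Ly=w$, then the words $a$ can be chosen with $\sum a_i=z_N$. To see this, round the counts $N/|A|+y_b\sqrt N$ for $b\notin\{0,e_1,\ldots,e_d\}$, and solve $\sum N_b\,b=z_N$ and $\sum N_b=N$ for the remaining counts. These are integers of the form $N/|A|+(y_b+o(1))\sqrt N$, so they are eventually positive. Third, for uniform $a\in A^N$ the moments of $y(a)$ converge to those of a non-degenerate centered Gaussian vector $\gamma$ in $E$, and $L\gamma$ has the law of $G$.

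If the $P_N$ were unbounded in the norm $\E|P(\gamma)|$, a normalized subsequence would converge to a non-negative polynomial of norm $1$ and mean at most $0$, which is impossible. So a subsequence converges to a polynomial $P$ with
$$P\geq0\text{ on }E,\qquad P\geq1\text{ on }\{Ly=w\},\qquad\E P(\gamma)\leq\lambda.$$
Write $\gamma=JL\gamma+\gamma_0$, where $J$ is a linear right inverse of $L$ and $\gamma_0\in\ker L$ is independent of $L\gamma$. The polynomial $q(x)=\E P(Jx+\gamma_0)$ is non-negative, has degree at most $k$, and satisfies $q(w)\geq1$ and $\E q(G)\leq\lambda$. This contradicts Lemma~\ref{gauss}.
\end{proof}

To pass to balls, we split each vector into a lattice point and a remainder. The remainders are made to add up to a lattice point, which the lattice parts then cancel.

\begin{proof}[Proof of the lower bound in Theorem~\ref{atoms}]
Fix $\lambda,\eta$ as above. By scaling we may work with $B_R$ for large $R$. Let $A=\Z^d\cap B_{R-\sqrt d}$. Then $B_{R-2\sqrt d}\subset A+Q\subset B_R$, and by symmetry $A$ satisfies the hypotheses of Lemma~\ref{lattice}, with $\sigma\geq c_dR$.

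Take independent $U_1,\ldots,U_n$ uniform on $B_R$. Let $I=\{i:U_i\in A+Q\}$ and $N=|I|$. For $i\in I$ let $W_i\in Q$ be the residue of $U_i$ modulo $\Z^d$, and for $i\notin I$ let $W_i=U_i$. If $N<N_0$, put $X_i=U_i$ for all $i$. Otherwise proceed as follows.
\begin{enumerate}
\item Replace $W_{\min I}$ by the point of $Q$ for which $W=W_1+\cdots+W_n$ belongs to $\Z^d$.
\item Conditionally on everything so far, draw $(\xi_i)_{i\in I}$. If $|W|\leq\eta\sigma\sqrt N$, use the law from Lemma~\ref{lattice} with $z=-W$. If not, use the uniform law on $A^I$.
\item Put $X_i=\xi_i+W_i$ for $i\in I$, and $X_i=U_i$ for $i\notin I$.
\end{enumerate}

Condition on $I$ and $(U_i)_{i\notin I}$, with $N\geq N_0$, and let $J\subset I$ have at most $k$ elements. Since $k<N$, the vectors $(W_i)_{i\in J}$ are independent and uniform on $Q$, as in the cube example. Given all the $W_i$, the vectors $(\xi_i)_{i\in J}$ are independent and uniform on $A$. Thus $(X_i)_{i\in J}$ has the same conditional law as $(U_i)_{i\in J}$. It follows that any $k$ of $X_1,\ldots,X_n$ are independent and uniform on $B_R$.

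Before step 1 the $W_i$ are independent and centered, and
$$\E|W_i|^2\leq d+R^2\,\Prob(i\notin I)\leq C_dR.$$
Step 1 moves their sum by at most $\sqrt d$. By Chebyshev's inequality, $|W|>\eta\sigma\sqrt{n/2}$ has probability at most $C_d/(\eta^2R)$. Also $\Prob(N<n/2)\to0$ when $R$ is large and fixed. Consequently
$$\liminf_{n\to\infty}\Prob(\Sigma=0)\geq\lambda\Big(1-\frac{C_d}{\eta^2R}\Big).$$
As $\eta$ does not depend on $R$, the right side can be made as close to $\lambda_d(k)$ as we wish.
\end{proof}

We turn to the upper bounds in Theorems~\ref{atoms} and~\ref{convex}. We may assume that $n>k$, since otherwise the vectors are independent. By adjusting $C_d$ we may also assume that $k$ is large in terms of $d$. Put
$$m=\lfloor k/2\rfloor-1,\qquad v=m-2\sqrt{(d+2)m\log k}\geq k/4,\qquad\varepsilon=2k^{-d-1}.$$
Let $\|\cdot\|$ be the $L^2$ norm for the joint law of the $X_i$, and let $\|\cdot\|_*$ be the $L^2$ norm for the product of their laws. By $k$-wise independence, \emph{these norms agree on functions of degree at most $m+1$}.

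Let $\E_i$ integrate the $i$th argument of a bounded Borel function against the law of $X_i$. We use the Hoeffding projections
$$\Pi_I=\prod_{i\in I}(1-\E_i)\prod_{i\notin I}\E_i,\qquad\Pi_l=\sum_{|I|=l}\Pi_I,\qquad\Pi=\Pi_0+\cdots+\Pi_m.$$
They are defined at every point, which matters because the joint law may be singular with respect to the product law. For $\|\cdot\|_*$ the $\Pi_I$ are mutually orthogonal projections.

Let $\varphi_i$ be the characteristic function of $X_i$, and let $\tilde X_i$ be the difference of two independent copies of $X_i$. Define $\chi_t=e^{\ii\langle t,\Sigma\rangle}$ and
$$V(t)=\sum_i(1-|\varphi_i(t)|^2)=\frac12\sum_i\E\big|1-e^{\ii\langle t,\tilde X_i\rangle}\big|^2.$$
The second formula shows that $\sqrt V$ is subadditive. By the Riemann--Lebesgue lemma, $V(t)\to n>v$ as $|t|\to\infty$. So for $0<s\leq v$ the set $\Omega_s=\{V\leq s\}$ is a compact neighborhood of $0$.

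\begin{lemma}\label{approx}
If $t\in\Omega_v$, then $\|\chi_t-\Pi\chi_t\|\leq\varepsilon$ and $\|\chi_t-\Pi\chi_t\|_*\leq\varepsilon$.
\end{lemma}
\begin{proof}
The second bound is the special case of the first in which the vectors are independent. Write $\varphi_i(t)=\rho_ie^{\ii c_i}$ with $\rho_i\geq0$, and let $\theta_i\in(-\pi,\pi]$ be congruent to $\langle t,X_i\rangle-c_i$ modulo $2\pi$. Then $\E\cos\theta_i=\rho_i$. For $0\leq s\leq1$,
\begin{equation}\label{phases}
|\E e^{\ii s\theta_i}|\geq\E\cos s\theta_i\geq\rho_i,\qquad\sum_i\E\theta_i^2\leq\frac{\pi^2}{2}\sum_i(1-\rho_i)\leq5m.
\end{equation}
Let $T=\sum\theta_i$, $f_s=e^{\ii sT}$ and $R_s=\Pi(Tf_s)-T\,\Pi f_s$. At every point we have
$$\frac{d}{ds}\big(e^{-\ii sT}\Pi f_s\big)=\ii e^{-\ii sT}R_s,\qquad\Pi f_0=1.$$
Since $\chi_t$ is $f_1$ times a constant of modulus one, $|\chi_t-\Pi\chi_t|\leq\int_0^1|R_s|\,ds$. It remains to prove $\|R_s\|\leq\varepsilon$.

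Multiplication by $\theta_i$ commutes with $\E_j$ for $j\neq i$. Hence $\Pi_J\theta_i\Pi_I=0$ unless $J\setminus\{i\}=I\setminus\{i\}$, and therefore
$$R_s=\Pi_mT\,\Pi_{m+1}f_s-\Pi_{m+1}T\,\Pi_mf_s.$$
This has degree at most $m+1$, so $\|R_s\|=\|R_s\|_*$. For any $h$ and $|J|=m+1$,
$$\Pi_JT\,\Pi_mh=\sum_{i\in J}(\theta_i-\E\theta_i)\,\Pi_{J\setminus\{i\}}h.$$
Its squared $\|\cdot\|_*$ norm is at most $(m+1)\sum_{i\in J}\E\theta_i^2\,\|\Pi_{J\setminus\{i\}}h\|_*^2$. Summing over $J$ and using \eqref{phases}, we see that $\Pi_{m+1}T\,\Pi_m$ has operator norm at most $\sqrt5(m+1)$. So does its adjoint $\Pi_mT\,\Pi_{m+1}$. Thus
$$\|R_s\|_*^2\leq5(m+1)^2\big(\|\Pi_mf_s\|_*^2+\|\Pi_{m+1}f_s\|_*^2\big).$$

Put $\beta_i=1-|\E e^{\ii s\theta_i}|^2$. As $f_s$ is a product, $\|\Pi_If_s\|_*^2=\prod_{i\in I}\beta_i\prod_{i\notin I}(1-\beta_i)$. So $\|\Pi_lf_s\|_*^2=\Prob(N=l)$, where $N$ is a sum of independent Bernoulli variables with means $\beta_i$. By \eqref{phases}, $\E N\leq V(t)\leq v$. Chernoff's bound gives
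$$\Prob(N\geq m)\leq e^{m-v}(v/m)^m\leq e^{-(m-v)^2/(2m)}=k^{-2d-4}.$$
Hence $\|R_s\|^2\leq\frac54k^{-2d-2}\leq\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{atoms}]
After translating $X_1$ we may take $x=0$. Let $\Omega=\Omega_v$ and $h=\mu(\Omega)^{-1}\int_\Omega\chi_t\,dt$. Since $h=1$ when $\Sigma=0$, Lemma~\ref{approx} gives
$$\Prob(\Sigma=0)^{1/2}\leq\|h\|\leq\|\Pi h\|+\varepsilon=\|\Pi h\|_*+\varepsilon\leq\|h\|_*+\varepsilon.$$
Thus $\Prob(\Sigma=0)\leq\|h\|_*^2+3\varepsilon$. Using $\prod|\varphi_i|\leq e^{-V/2}$ and splitting according to whether $t-u\in\Omega$, we obtain
$$\|h\|_*^2\leq\frac{1}{\mu(\Omega)^2}\int_\Omega\int_\Omega e^{-V(t-u)/2}\,dt\,du\leq e^{-v/2}+\frac{1}{\mu(\Omega)}\int_\Omega e^{-V/2}\,d\mu.$$

Let $0<s\leq v$ and $l=\lfloor\sqrt{v/s}\rfloor$. By subadditivity of $\sqrt V$, the sum of $l$ copies of $\Omega_s$ lies in $\Omega$. The Brunn--Minkowski inequality then yields
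$$\frac{\mu(\Omega_s)}{\mu(\Omega)}\leq l^{-d}\leq\Big(\frac sv\Big)^{d/2}\Big(1+2\sqrt{\frac sv}\Big)^d.$$
The last expression exceeds $1$ for $s>v$, so integration over level sets gives
\begin{align*}
\frac{1}{\mu(\Omega)}\int_\Omega e^{-V/2}\,d\mu
&\leq\frac12\int_0^\infty e^{-s/2}\Big(\frac sv\Big)^{d/2}\Big(1+2\sqrt{\frac sv}\Big)^d\,ds\\
&\leq\Gamma\Big(1+\frac d2\Big)\Big(\frac2v\Big)^{d/2}\Big(1+\frac{C_d}{\sqrt v}\Big).
\end{align*}
Since $v\geq k/2-C_d\sqrt{k\log k}$ and $3\varepsilon+e^{-v/2}\leq C_dk^{-d-1}$, the theorem follows.
\end{proof}

For convex bodies, we use Lemma~\ref{approx} to compare $\Sigma$ with an independent sum after smoothing, and then apply \eqref{JL}.

\begin{proof}[Proof of Theorem~\ref{convex}]
We first choose coordinates. Let
$$D=\{t:V(st)\leq v/(d+1)^2\text{ for all }0\leq s\leq1\}.$$
This is a compact symmetric neighborhood of $0$. By Carath\'eodory's theorem and subadditivity of $\sqrt V$, its convex hull lies in $\Omega_v$. The theorem is unaffected if we apply an invertible linear map to $S$ and all the $X_i$, and rescale the $K_i$ accordingly. By John's theorem we may thus assume that $B_1\subset\Omega_v$ and $D\subset B_d$.

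Let $\Sigma'$ be the sum of independent copies of the $X_i$. For each unit vector $u$ there is $\tau\in(0,2d]$ with $V(\tau u)>v/(d+1)^2$. Since $1-\cos\tau x\leq2d^2\min(1,x^2)$, we get $\sum\E\min(1,\langle u,\tilde X_i\rangle^2)\geq c_dk$. By Esseen's inequality, every slab $E$ of width $\ell$ satisfies
\begin{equation}\label{slab}
\Prob(\Sigma'\in E)\leq C_d(1+\ell)/\sqrt k.
\end{equation}

Now we smooth. Fix a smooth function $\kappa$ supported in $B_1$, depending only on $d$, such that $\psi(y)=\int\kappa(t)e^{-\ii\langle t,y\rangle}\,dt$ has $\int|\psi|^2=1$. Let $Z$ have density $|\psi|^2$ and be independent of everything else. All its moments are finite. Put
$$\Psi_y=\int\kappa(t)e^{-\ii\langle t,y\rangle}\,\Pi\chi_t\,dt,$$
which has degree at most $m$. By Plancherel's theorem and Lemma~\ref{approx}, $\int\|\psi(y-\Sigma)-\Psi_y\|^2\,dy\leq\varepsilon^2$. So for every Borel set $E$, the number $\Prob(\Sigma+Z\in E)^{1/2}$ is within $\varepsilon$ of $(\int_E\|\Psi_y\|^2\,dy)^{1/2}$. The same is true for $\Sigma'$, because $\|\Psi_y\|=\|\Psi_y\|_*$. Therefore
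\begin{equation}\label{TV}
|\Prob(\Sigma+Z\in E)-\Prob(\Sigma'+Z\in E)|\leq4\varepsilon.
\end{equation}
Choose $r_0=r_0(d)$ with $\Prob(|Z|\leq r_0)\geq\frac12$. For Borel sets with $E+B_{r_0}\subset E^+$ it follows that
\begin{equation}\label{unsmooth}
\Prob(\Sigma\in E)\leq2\,\Prob(\Sigma'+Z\in E^+)+8\varepsilon.
\end{equation}

Let $p=\Prob(\Sigma\in S)$ and let $w$ be the inradius of $S$. After a translation, $B_w\subset S$. By John's theorem $S$ lies in a slab of width $2dw$, so \eqref{slab} and \eqref{unsmooth} give $p\leq C_d(1+w)/\sqrt k$. This settles the case $w\leq1$. From now on $w\geq1$, and we have
\begin{equation}\label{width}
p/w\leq C_d/\sqrt k.
\end{equation}

The density of $U_1+\cdots+U_n$ is continuous, radial and log-concave. Denote by $f(s)$ its value on the boundary of $sB$, and put $q(s)=\Prob(U_1+\cdots+U_n\in sB)$. If $f(1)=0$, then $q(1)=1$ and we are done. Otherwise set
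$$r=\sqrt{f(0)/f(1)}\geq1,\qquad\Delta=\mu(S)\sqrt{f(0)f(1)}.$$
Log-concavity gives $\Delta\leq\mu(S)f(\frac12)\leq2^dq(1)$. Since $S+B_r\subset(1+r/w)S$,
\begin{equation}\label{split}
p\leq\Prob\big(\Sigma+Z\in(1+r/w)S\big)+\Prob(\Sigma\in S,\ \Sigma+Z\notin S,\ |Z|>r).
\end{equation}

By \eqref{TV}, and by \eqref{JL} applied conditionally on $Z$, the first term is at most $q(1+r/w)+4\varepsilon$. For $s\geq1$ log-concavity gives $f(s)\leq f(1)r^{-2(s-1)}$. Treating $r\leq2$ and $r>2$ separately, we see that $s^{d-1}f(s)\leq C_df(1)$ on $[1,1+r]$. Hence
$$q(1+r/w)-q(1)=d\,\mu(S)\int_1^{1+r/w}s^{d-1}f(s)\,ds\leq C_d\Delta/w.$$

For the second term, condition on $Z=z$ and let $E=S\setminus(S-z)$. The set $E+B_{r_0}$ lies in $(1+r_0/w)S$. It misses $(1-(|z|+r_0)/w)S$ whenever this dilation factor is positive. It is therefore contained in a Borel set of volume at most $C_d\,\mu(S)(1+|z|)/w$. By \eqref{JL} we have $M(\Sigma'+Z)\leq f(0)$, so \eqref{unsmooth} yields
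$$\Prob(\Sigma\in E)\leq C_df(0)\mu(S)(1+|z|)/w+8\varepsilon.$$
As $\E[(1+|Z|)\mathbf 1_{|Z|>r}]\leq C_d/r$, the second term of \eqref{split} is at most $C_d\Delta/w+8\varepsilon$.

Altogether $p\leq q(1)+C_dq(1)/w+12\varepsilon$. If $q(1)\geq p$ there is nothing to prove. Otherwise \eqref{width} gives $q(1)/w\leq C_d/\sqrt k$, as required.
\end{proof}

It remains to treat $n=k+1$. Let $H_d=\{x\in(\R^d)^n:\sum x_i=0\}$. We give $H_d$ the measure $\nu$ obtained from Lebesgue measure in any $n-1$ of the $x_i$. It does not depend on which one is omitted.

\begin{lemma}\label{sperner}
Let $f_1,\ldots,f_n\geq0$ be integrable functions on $\R$ with integrals $\ell_1,\ldots,\ell_n$. Then
$$\int_{H_1}\min_j\prod_{i\neq j}f_i(x_i)\,d\nu\leq\nu\{y\in H_1:|y_i|\leq\ell_i/2\text{ for all }i\}.$$
\end{lemma}
\begin{proof}
Both sides are continuous in $f_i\in L^1$, so we may take the $f_i$ continuous and positive. Let $F_i(x)=\int_{-\infty}^xf_i$, and let $F$ apply $F_i$ to the $i$th coordinate. For $\delta>0$ define $s_i(x)$ by $F_i(x+s_i(x))=F_i(x)+\delta$, with $s_i(x)=\infty$ if there is no solution. Consider
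$$A_\delta=\Big\{x\in\R^n:-\min_js_j(x_j)<\sum_ix_i\leq0\Big\}.$$
The set $F(A_\delta)\subset\prod(0,\ell_i)$ meets each translate of $\delta\Z^n$ in an antichain. Indeed, suppose that $x\in A_\delta$, that $x'\geq x$ coordinatewise, and that $F_j(x_j')\geq F_j(x_j)+\delta$ for some $j$. Then $\sum x_i'\geq\sum x_i+s_j(x_j)>0$, so $x'\notin A_\delta$.

Let $w_\delta$ be the size of the middle layer of the grid with $N_i=\lceil\ell_i/\delta\rceil$. Each of these antichains has at most $w_\delta$ points. Averaging over the translates gives
$$\frac1\delta\int_{A_\delta}\prod_if_i(x_i)\,dx=\frac{\operatorname{vol}F(A_\delta)}{\delta}\leq\delta^{n-1}w_\delta.$$
As $\delta\to0$, the right side is a Riemann sum converging to the right side of the lemma. On the left substitute $x=h-\delta\tau e_n$ with $h\in H_1$ and $\tau\geq0$. Since $s_j/\delta\to1/f_j$ locally uniformly, $x$ eventually lies in $A_\delta$ if $\tau<1/\max_jf_j(h_j)$. By Fatou's lemma the lower limit of the left side is at least $\int_{H_1}\prod_if_i(h_i)/\max_jf_j(h_j)\,d\nu$, which is the integral in the statement.
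\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Take $x=0$ and $n=k+1$, and let $p_i$ be the density of $X_i$. For each $j$, the restriction of the joint law to $H_d$ is dominated by $\prod_{i\neq j}p_i(x_i)\,d\nu$, because the vectors other than $X_j$ are independent. Hence
$$\Prob(\Sigma=0)\leq\int_{H_d}\min_j\prod_{i\neq j}p_i(x_i)\,d\nu.$$
Write points of $\R^d$ as $(y,t)\in\R^{d-1}\times\R$, and put $\ell_i(y)=\int p_i(y,t)\,dt$. The sets $A_i=\{(y,t):|t|\leq\ell_i(y)/2\}$ have volume $1$. Apply Lemma~\ref{sperner} in the last coordinate and integrate over the others. This gives
$$\Prob(\Sigma=0)\leq\nu\{x\in H_d:x_i\in A_i\text{ for all }i\}=\Prob(Y_1+\cdots+Y_k\in-A_n),$$
where the $Y_i$ are independent and uniform on $A_i$. The bound now follows from \eqref{JL} and scaling.

For $d=1$, the cube example has $\Sigma=0$ exactly when $X_1+\cdots+X_k\in(-\frac12,\frac12]$, so it attains the bound.
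\end{proof}

\end{document}
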